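# On the exact conditioning of Wiener–Hopf factorization of scalar polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the stability estimates for the Wiener–Hopf factors of a scalar polynomial $p$ can be improved. Perturbations are measured in the maximum norm on the unit circle, in units of $\min|p|$. The error of a factor is its pointwise relative error on the circle. For degree $\nu$ the worst condition number is $\frac1\pi\log\nu+O(1)$, with no assumption on $\max|p|$ or on the distance from the zeros to the circle. For index $\varkappa$ it is asymptotic to $2\varkappa/\vartheta^2(\nu^{-1/(2\varkappa)})$ as $\nu\to\infty$, uniformly in $1\le\varkappa\le\nu/2$, where $\vartheta$ is Jacobi's theta function. A perturbation of fixed size $\varepsilon<1$ multiplies the modulus of a factor by at most $C(\varepsilon)\nu^{(\arcsin\varepsilon)/\pi}$, and this exponent is sharp.

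*Keywords:* Wiener–Hopf factorization, polynomial factorization, condition number, separation of singularities

*2010 MSC:* 47A68, 30C10, 30E10, 12Y05

## 1. Introduction

Numerical Wiener–Hopf factorization rests on the splitting $p=p_1p_2$ of a polynomial of degree $\nu$. Here $p_1$ is monic and carries the $\varkappa$ zeros of $p$ inside the unit circle $\mathbb T$. Algorithms based on Toeplitz matrices were given by D.A. Bini and A. Böttcher [3] and by V.M. Adukov [1].

The paper [1] also estimates the effect of replacing $p$ by a nearby polynomial $\tilde p$. Let $\|\cdot\|$ be the sum of the moduli of the coefficients and $m_1=\min_{\mathbb T}|p|$. For small perturbations, Theorem 5.4 of [1] gives
$$\|p_2-\tilde p_2\|<\frac{(2n+1)\,\delta_0^2\|p\|^2}{(1-q)^2m_1^2}\,\|p-\tilde p\|,\tag{1}$$
where $n>\max\{\varkappa,\nu-\varkappa\}$, $0<q<1$ and $\|p_1\|\,\|p_2\|\le\delta_0\|p\|$. The estimate for $p_1$ also involves an annulus free of zeros. In general $\delta_0$ is taken from Boyd's inequality [5] and grows like $1.79^\nu$.

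We ask what the true sensitivity of the factors is. The solution of a Wiener–Hopf equation contains the reciprocals of the factors, and the modulus of a factor can vary on $\mathbb T$ by an amount exponential in $\nu$. We therefore measure the error by $\max_{\mathbb T}|\tilde p_j/p_j-1|$, which controls the factor and its reciprocal together. The perturbation is measured by $\varepsilon=\max_{\mathbb T}|\tilde p-p|/m_1$, so that $\varepsilon<1$ is the condition of Rouché's theorem. Let $\Lambda(\nu,\varkappa)$ be the worst ratio of the error of $p_1$ to $\varepsilon$, as $\varepsilon\to0$.

We prove that
$$\tfrac1\pi\log\nu-1\le\max_\varkappa\Lambda(\nu,\varkappa)\le\tfrac1\pi\log\nu+4 ,$$
and that, as $\nu\to\infty$, uniformly in $1\le\varkappa\le\nu/2$,
$$\Lambda(\nu,\varkappa)\sim\frac{2\varkappa}{\vartheta^2\bigl(\nu^{-1/(2\varkappa)}\bigr)},\qquad \vartheta(q)=\sum_{j\in\mathbb Z}q^{j^2}.$$
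Replacing $\varkappa$ by $\nu-\varkappa$ changes $\Lambda$ by at most $2$. For each fixed $\varepsilon<1$ we also find the exact order of growth in $\nu$ of the largest value of $|\tilde p_j/p_j|$. The upper bounds apply as well to perturbations measured by $\|\cdot\|$. The lower bounds refer to the maximum norm.

To first order, the error of $p_1$ is the sum of the principal parts of $(\tilde p-p)/p$ inside $\mathbb T$. So the problem belongs to the theory of separation of singularities. For a meromorphic function with $\varkappa$ poles in the disk, bounded by $1$ on $\mathbb T$, the sum of principal parts is $O(\varkappa)$ (A.A. Gonchar and L.D. Grigoryan [8, 9]). The constant $2$ in this estimate is familiar from the theory of Hankel singular values [7].

Logarithmic bounds are known under restrictions on the poles. E. Landau [11] obtained the sharp asymptotics $\frac1\pi\log\varkappa$ for a single pole at the origin. Grigoryan obtained $O(\log\varkappa)$ for poles in a fixed compact subset of the disk (see the account in [10]). For spectral factorization, H. Boche and V. Pohl [4] showed that the error of the factor can grow at least logarithmically with the degree.

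In our setting the poles may be arbitrarily close to $\mathbb T$. Nevertheless, Landau's constant $1/\pi$ persists for every polynomial denominator bounded below on $\mathbb T$. The theta function describes the transition from $2\varkappa$ to $\frac1\pi\log\nu$, which occurs when $\varkappa$ is of order $\log\nu$. We have not found these results in the literature.

Section 2 defines the condition number. Section 3 contains four lemmas. In Section 4 we prove the estimates that depend on the degree alone and show that they are sharp. Section 5 treats the dependence on the index. Section 6 gives numerical examples.

## 2. Preliminaries

Let $\mathbb D$ be the open unit disk, $\|f\|_C=\max_{\mathbb T}|f|$, and $\mathcal P_\nu$ the space of complex polynomials of degree at most $\nu$, where $\nu\ge2$. Zeros and poles are counted with multiplicity. The letter $C$ denotes absolute constants. For $f=\sum f_jz^j$ on $\mathbb T$ put $P_-f=\sum_{j<0}f_jz^j$ and $P_+f=f-P_-f$.

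Let $p\in\mathcal P_\nu$ have no zeros on $\mathbb T$. Let $\tilde p=p+h$ with $h\in\mathcal P_\nu$ and $\|h\|_C<m_1$. Then $\tilde p$ has the same index as $p$. The quotient $\tilde p_1/p_1$ is analytic and nonzero in $|z|\ge1$ and equals $1$ at infinity. The quotient $\tilde p_2/p_2$ is analytic and nonzero in $|z|\le1$. Hence
$$\log\frac{\tilde p_1}{p_1}=P_-\log\Bigl(1+\frac hp\Bigr),\qquad \log\frac{\tilde p_2}{p_2}=P_+\log\Bigl(1+\frac hp\Bigr).\tag{2}$$
In particular, $\tilde p_1/p_1-1=P_-(h/p)+o(\|h\|_C)$ as $h\to0$.

**Definition 2.1.** We put
$$\Lambda(\nu,\varkappa)=\sup\ m_1\,\|P_-(h/p)\|_C .$$
The supremum is over $p\in\mathcal P_\nu$ of index $\varkappa$ without zeros on $\mathbb T$, and over $h\in\mathcal P_\nu$ with $\|h\|_C\le1$.

The corresponding number for $p_2$ differs from $\Lambda(\nu,\varkappa)$ by at most $1$. By scaling and continuity, nothing changes if $p$ is required to be monic of degree $\nu$ with $p(0)\ne0$, as in [1]. In upper estimates we may assume $m_1=1$. After a rotation, it suffices to estimate the value at $z=1$.

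**Proposition 2.1.** $|\Lambda(\nu,\varkappa)-\Lambda(\nu,\nu-\varkappa)|\le2$.

*Proof.* Replace $p,h$ by $z^\nu p(1/z)$, $z^\nu h(1/z)$. The index becomes $\nu-\varkappa$, and $f=h/p$ becomes $f(1/z)$. The function $P_-f$ becomes $(f-f_0-P_-f)(1/z)$, and $\|f-f_0\|_C\le2\|f\|_C$. □

For $0<s\le1$ let $D_s=\{z\in\overline{\mathbb D}:|z-1|\le s\}$, and let $\Gamma_s$ be the boundary of $\mathbb D\setminus D_s$. If $f$ is analytic on $\mathbb T\cup D_s$, then
$$P_-f(z)=\frac1{2\pi i}\int_{\Gamma_s}\frac{f(t)\,dt}{z-t}\qquad(|z|>1\ \text{ or }\ z=1).\tag{3}$$
Writing $t=e^{i\theta}$ on $\mathbb T$, we get
$$P_-f(1)=\frac1{2\pi}\int_{|t-1|\ge s}f(t)\Bigl(-\frac12+\frac i2\cot\frac\theta2\Bigr)d\theta+\sigma,\qquad|\sigma|\le\frac12\max_{D_s}|f|.\tag{4}$$
On $\mathbb T$ we use the measure $d\lambda=\frac12|\cot\frac\theta2|\,d\theta=\bigl|d\log|t-1|\bigr|$. Note that
$$\lambda\{a\le|t-1|\le b\}\le2\log\frac ba,\qquad\int_{|t-1|\ge a}\frac{|dt|}{|t-1|^2}\le\frac2a .\tag{5}$$

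Finally, put
$$k(w)=\frac1{2\cosh(w/2)},\qquad \frac1{\Psi(T)}=\sum_{j\in\mathbb Z}k(jT)\quad(T>0).$$
Jacobi's identity $\vartheta^2(q)=1+4\sum_{j\ge1}q^j/(1+q^{2j})$ gives $\Psi(T)=2/\vartheta^2(e^{-T/2})$.

**Proposition 2.2.** The function $\Psi(T)$ increases and tends to $2$ as $T\to\infty$. The function $\Psi(T)/T$ decreases and tends to $1/\pi$ as $T\to0$. Consequently, $\Psi(T+u)\le\Psi(T)+u/\pi$ for $u\ge0$.

*Proof.* The first assertion is clear. The Fourier transform of $k$ is $\pi/\cosh\pi\xi$. By Poisson's formula, $T/\Psi(T)=\pi\sum_j1/\cosh(2\pi^2j/T)$, which gives the second assertion. Then $\Psi(T+u)\le(T+u)\Psi(T)/T\le\Psi(T)+u/\pi$. □

## 3. Basic tools

The first lemma is a Remez-type inequality. Estimates of harmonic measure by logarithmic length go back to Beurling and Tsuji [14]. Our proof uses the exponential of a Cauchy integral, as in Pommerenke's work on analytic capacity [13]. Put $Q(z,t)=\operatorname{Im}\frac{t+z}{t-z}$.

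**Lemma 3.1.** Let $E\ne\mathbb T$ be a closed subset of $\mathbb T$, let $p\in\mathcal P_\nu$, and let $|p|\le A$ on $E$, where $A>0$. If $|p(z)|\ge eA$ at some point $z\in\mathbb C$, then
$$\int_E|Q(z,t)|\,|dt|\le4\log\frac{13\nu}6 .$$

*Proof.* Denote the integral by $I$ and put
$$H(w)=\frac1{2\pi}\int_E\frac{t+w}{t-w}\,\operatorname{sgn}Q(z,t)\,|dt| .$$
This function is analytic in $\Omega=\overline{\mathbb C}\setminus E$, and $H(\infty)$ is real. Off $\mathbb T$ its real part is, up to sign, a Poisson integral, and on $\mathbb T\setminus E$ it is zero. Thus $|\operatorname{Re}H|<1$ in $\Omega$.

Hence $F=e^{i\pi H/2}$ has positive real part, $|F(\infty)|=1$ and $|F(z)|=e^{-I/4}$. The function
$$\varphi=\frac{F-F(\infty)}{F+\overline{F(\infty)}}$$
satisfies $|\varphi|<1$, $\varphi(\infty)=0$ and $|\varphi(z)|\ge\tanh(I/8)$.

The product $p\varphi^\nu$ is analytic in $\Omega$, so $|p\varphi^\nu|\le A$ by the maximum principle. At the point $z$ this gives $\tanh(I/8)\le e^{-1/\nu}$. Therefore $e^{I/4}\le\coth\frac1{2\nu}\le2\nu+\frac1{6\nu}\le\frac{13}6\nu$. □

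The next lemma says that a polynomial is nearly constant close to the point $1$, and that farther away it can stay bounded only on a set of $\lambda$-measure about $2\log\nu$.

**Lemma 3.2.** Let $p\in\mathcal P_\nu$ and $|p|\ge1$ on $\mathbb T$. There is $r\in(0,1]$ such that for all $0<\eta\le1$ and $A\ge1$:

1. $|p(z)|\ge1-\eta/2$ for $|z-1|\le\eta r$;
2. $\lambda\{t\in\mathbb T:|t-1|\ge\eta r,\ |p(t)|\le A\}\le2\log(88\nu A/\eta)$;
3. $\displaystyle\frac1{2\pi}\int_{|t-1|\ge\eta r}\frac{d\lambda}{|p|}\le\frac1\pi\log\frac{240\nu}\eta$.

*Proof.* Let $M(R)=\max_{|z-1|=R}|p(z)/p(1)-1|$. By Schwarz's lemma, $M(R)/R$ does not decrease. Let $r$ be the largest number in $(0,1]$ with $M(r)\le1/2$. Then $M(\eta r)\le\eta/2$, which gives assertion 1.

If $r=1$, assertion 2 follows from (5). Otherwise $M(r)=1/2$. Put $R=2(eA+1)r$. Then $M(R)\ge eA+1$, so $|p(z)|\ge eA$ at some $z$ with $|z-1|=R$. Let
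$$E=\{t\in\mathbb T:|t-1|\ge2R,\ |p(t)|\le A\}.$$
On $E$ we have
$$|Q(z,t)-Q(1,t)|\le\frac{2R}{|t-z|\,|t-1|}\le\frac{4R}{|t-1|^2}.$$
Since $d\lambda=\frac12|Q(1,t)|\,|dt|$, Lemma 3.1 and (5) give $\lambda(E)\le2\log(13\nu/6)+2$. The arcs $\eta r\le|t-1|\le2R$ have measure at most $2\log(4(e+1)A/\eta)$. As $\frac{13}6\,e\cdot4(e+1)<88$, assertion 2 follows.

For assertion 3, write $1/|p|=\int_1^\infty\mathbf 1_{\{|p|\le A\}}A^{-2}\,dA$. Then use assertion 2, the equality $\int_1^\infty A^{-2}\log A\,dA=1$, and $88e<240$. □

**Lemma 3.3.** Let $F$ be a rational function with at most $n$ poles in $\mathbb D$, and let $|F|\le1$ on $\mathbb T$. Let $\Phi$ be analytic in $\mathbb D$, and let $c$ be the sum of the residues of $F\Phi'$ in $\mathbb D$. Then
$$|c|^2\le\frac n\pi\iint_{\{z\in\mathbb D:\,|F(z)|>1\}}|\Phi'|^2\,dx\,dy .$$
If $|\operatorname{Im}\Phi|<\pi/2$, then also $|c|\le2n$.

*Proof.* For $|\zeta|>1$ the equation $F(z)=\zeta$ has as many roots $z_j(\zeta)$ in $\mathbb D$ as $F$ has poles there. The function $W(\zeta)=\sum_j\Phi(z_j(\zeta))$ is analytic for $1<|\zeta|\le\infty$. For large $\zeta$, integration over a circle in $\mathbb D$ enclosing the poles gives
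$$W(\zeta)-W(\infty)=\frac1{2\pi i}\oint\frac{\Phi F'\,dz}{F-\zeta}=\frac c\zeta+O(\zeta^{-2}).$$
Hence $\pi|c|^2\le\iint_{|\zeta|>1}|W'|^2$. Now use $|W'|^2\le n\sum_j|\Phi'(z_j)z_j'|^2$ and change variables.

If $|\operatorname{Im}\Phi|<\pi/2$, then $|\operatorname{Im}W|<n\pi/2$. Schwarz's lemma for this strip gives $|c|\le2n$. □

The last lemma is a weighted form of the energy bound for regular polygons. We follow the method of V.A. Yudin [16] and of H. Cohn and A. Kumar [6].

**Lemma 3.4.** Let $n\ge2$, $M>0$ and $k_M(x)=\sum_{m\in\mathbb Z}k(x+mM)$. For real $x_1,\dots,x_n$ and nonnegative $a_1,\dots,a_n$,
$$\sum_{i,j}a_ia_j\,k_M(x_i-x_j)\ge\frac{(a_1+\dots+a_n)^2}{n\Psi(M/n)} .$$

*Proof.* Put $\theta=2\pi x/M$ and $q=e^{-2\pi^2/M}$. Poisson's formula gives
$$k_M(x)=\frac\pi M\Bigl(1+4\sum_{m\ge1}\frac{q^m}{1+q^{2m}}\cos m\theta\Bigr).$$
Up to a positive factor, this is the Fourier series of the Jacobi function dn. By the product formula for dn [15, Ch. XXII], $k_M(x)=G(\cos\theta)$ with
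$$G(t)=c\prod_{m\ge1}\frac{1+c_mt}{1-c_mt},\qquad c>0,\quad c_m=\frac{2q^{2m-1}}{1+q^{4m-2}}<1 .$$
Each factor and all its derivatives are positive on $[-1,1]$. Hence $G$ and all its derivatives are nonnegative there.

Arrange the numbers $\cos(2\pi j/n)$, $1\le j<n$, as $s_1\le\dots\le s_{n-1}$. Each value other than $-1$ occurs twice. Let $R$ be the Hermite interpolant of $G$ at these nodes, of degree at most $n-2$. The remainder formula gives $R\le G$ on $[-1,1]$. Newton's formula expresses $R$ as a nonnegative combination of the products $\prod_{i\le m}(t-s_i)$, $0\le m\le n-2$.

For $t=\cos\theta$ and $z=e^{i\theta}$, such a product equals $(2z)^{-m}$ times two polynomials whose zeros are consecutive $n$-th roots of unity, placed symmetrically about $-1$. By Gauss's binomial formula, these polynomials have the form
$$\prod_{l=1}^N\bigl(z+e^{i\pi(N+1-2l)/n}\bigr)=\sum_{j=0}^Nz^j\prod_{l=1}^j\frac{\sin(\pi(N+1-l)/n)}{\sin(\pi l/n)},\qquad0\le N<n .$$
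Their coefficients are positive. Thus $R(\cos\theta)=\sum_{j\le n-2}r_j\cos j\theta$ with all $r_j\ge0$.

Let $S=\sum a_j$. The sum in the lemma is at least
$$(G(1)-R(1))\sum_j a_j^2+r_0S^2\ge\frac{S^2}n\bigl(G(1)-R(1)+nr_0\bigr).$$
Since $nr_0=\sum_{j=0}^{n-1}R(\cos(2\pi j/n))$, the last bracket equals $\sum_{j=0}^{n-1}k_M(jM/n)=1/\Psi(M/n)$. □

## 4. Stability of the factors

**Theorem 4.1.** Let $p\in\mathcal P_\nu$ have no zeros on $\mathbb T$, and let $h$ be any polynomial. Then
$$\|P_-(h/p)\|_C\le\Bigl(\frac1\pi\log\nu+4\Bigr)\frac{\|h\|_C}{m_1}.$$

*Proof.* Let $m_1=\|h\|_C=1$. Apply (4) to $f=h/p$ with $s=r$ from Lemma 3.2. We have $|f|\le2$ on $D_r$ and $|f|\le1/|p|\le1$ on $\mathbb T$. Hence
$$|P_-f(1)|\le\frac12+\frac1\pi\log(240\nu)+1<\frac1\pi\log\nu+4 .\qquad\square$$

**Corollary 4.1.** Let $p,\tilde p\in\mathcal P_\nu$ and $\|\tilde p-p\|_C\le\varepsilon m_1$, where $m_1>0$ and $\varepsilon<1$. Put
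$$\varepsilon^*=(1-\varepsilon)^{-5-(\log\nu)/\pi}-1 .$$
Then $\|\tilde p_j/p_j-1\|_C\le\varepsilon^*$ and $\|p_j/\tilde p_j-1\|_C\le\varepsilon^*$ for $j=1,2$. Moreover,
$$\|\tilde p_1-p_1\|\le\varepsilon^*\sqrt{\varkappa+1}\,\|p_1\|,\qquad\|\tilde p_2-p_2\|\le\varepsilon^*\sqrt{\nu-\varkappa+1}\,\|p_2\| .$$

*Proof.* By (2), the logarithms of the quotients $\tilde p_j/p_j$ equal $\int_0^1P_\mp\bigl(h/(p+\tau h)\bigr)d\tau$. Since $|p+\tau h|\ge(1-\tau\varepsilon)m_1$ on $\mathbb T$, Theorem 4.1 bounds them by $(\frac1\pi\log\nu+5)\log\frac1{1-\varepsilon}$. This proves the first assertion. The second follows from $\|g\|_C\le\|g\|\le\sqrt{d+1}\,\|g\|_C$ for $g\in\mathcal P_d$. □

**Remark 4.1.** For monic $p$ we have $\|p_j\|\le\delta_0\|p\|$. Thus, for small perturbations, the factor $(2n+1)(\delta_0\|p\|/m_1)^2$ in (1) can be replaced by $C\sqrt\nu\,\log\nu\cdot\delta_0\|p\|/m_1$. For relative errors, $\delta_0$ and $\|p\|$ disappear altogether.

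For large perturbations the power of $\nu$ can be found exactly.

**Theorem 4.2.** Under the assumptions of Corollary 4.1, for $j=1,2$ and $z\in\mathbb T$,
$$\Bigl|\frac{\tilde p_j(z)}{p_j(z)}\Bigr|^{\pm1}\le\frac{22}{(1-\varepsilon)^{5/2}}\;\nu^{(\arcsin\varepsilon)/\pi}.$$

*Proof.* Let $m_1=1$, $\alpha=\arcsin\varepsilon$ and $f=\log(1+h/p)$. Apply Lemma 3.2 with $\eta=1-\varepsilon$. On $D_{\eta r}$ we have $|h/p|\le2\varepsilon/(1+\varepsilon)<1$. So $f$ is analytic there and $|f|\le\log(2/\eta)$.

On $\mathbb T$ we have $|\operatorname{Re}f|\le\log(1/\eta)$. By the convexity of arcsin, also $|\operatorname{Im}f|\le\arcsin(\varepsilon/|p|)\le\alpha/|p|$. Taking real parts in (4), we obtain
$$|\operatorname{Re}P_-f(1)|\le\frac12\log\frac1\eta+\frac\alpha\pi\log\frac{240\nu}\eta+\frac12\log\frac2\eta .$$
For $P_+f=f-P_-f$ we add $\log(1/\eta)$. It remains to use (2), $\alpha/\pi\le1/2$ and $\sqrt{480}<22$. □

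Both theorems are sharp.

**Proposition 4.1.** Let $d=\lfloor\nu/2\rfloor$. Then $\Lambda(\nu,d)\ge\frac1\pi\log\nu-1$. For $p=z^d$ and each $\varepsilon\in(0,1)$ there is $\tilde p\in\mathcal P_\nu$ with $\|\tilde p-p\|_C\le\varepsilon$ and
$$\Bigl|\frac{\tilde p_1(1)}{p_1(1)}\Bigr|\ge\frac25(1-\varepsilon^2)^{1/4}\,\nu^{(\arcsin\varepsilon)/\pi}.$$

*Proof.* Take the Fejér mean of $\operatorname{sgn}\theta$,
$$S(\theta)=\frac4\pi\sum_{j\le d,\ j\text{ odd}}\Bigl(1-\frac j{d+1}\Bigr)\frac{\sin j\theta}j .$$
Then $|S|\le1$. The Fejér–Jackson inequality states that $\sum_{j=1}^N\frac{\sin j\theta}j>0$ on $(0,\pi)$ [17]. Applying it at $\theta$ and $\pi-\theta$ shows that $S\ge0$ on $(0,\pi)$. Further,
$$\frac1{4\pi}\int_{-\pi}^\pi S\cot\frac\theta2\,d\theta=\frac2\pi\sum_{j\le d,\ j\text{ odd}}\Bigl(\frac1j-\frac1{d+1}\Bigr)\ge\frac1\pi\log\frac\nu{2e}.$$
For $f$ analytic on $\mathbb T$, letting $s\to0$ in (3) gives
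$$\operatorname{Re}P_-f(1)=\frac12\operatorname{Re}(f(1)-f_0)-\frac1{4\pi}\,\mathrm{p.v.}\!\int_{-\pi}^\pi\operatorname{Im}f\,\cot\frac\theta2\,d\theta .\tag{6}$$
The choice $p=z^d$, $h=-iz^dS$ proves the first assertion.

For the second, put $\alpha=\arcsin\varepsilon$ and $\tilde p=z^d\cos\alpha\,(\cos\alpha-iS\sin\alpha)$. On $\mathbb T$ we have
$$|\tilde p-p|=\varepsilon\,|\sin\alpha+iS\cos\alpha|\le\varepsilon .$$
The function $f=\log(\tilde p/p)$ satisfies $f(1)=2\log\cos\alpha$ and $\operatorname{Re}f\le\log\cos\alpha$. Its imaginary part is odd. By concavity, $-\operatorname{Im}f=\arctan(S\tan\alpha)\ge\alpha S$ on $(0,\pi)$. So (6) is at least $\frac12\log\cos\alpha+\frac\alpha\pi\log\frac\nu{2e}$. Finally, $(2e)^{-1/2}>2/5$. □

## 5. Dependence on the index

### 5.1. An extremal problem in a strip

The map $w=\log\frac{1+z}{1-z}$ takes $\mathbb D$ onto the strip $\Pi=\{|\operatorname{Im}w|<\pi/2\}$. Let $H^2$ be the Hardy space of $\Pi$ with $\|g\|_2^2=\frac1{2\pi}\int_{\partial\Pi}|g|^2|dw|$. Its reproducing kernel is $k(w-\bar v)$. For $w\in\overline\Pi$,
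$$\frac1\pi\int_{\mathbb R}k(w-x)\,dx=1,\qquad|k(w)|\le Ce^{-|\operatorname{Re}w|/2}.$$

Let $0\le\rho\le1$ be an integrable function on $\mathbb R$, and put
$$\phi(w)=\frac1\pi\int k(w-x)\rho(x)\,dx .$$
Let $b$ be a finite Blaschke product in $\Pi$ that is real on $\mathbb R$. Let $K$ be the orthogonal projection of $\phi$ onto $H^2\ominus bH^2$. The projection of $k(\cdot-x)$ onto $bH^2$ is $b(x)\,b\,k(\cdot-x)$. Hence
$$\phi(w)-K(w)=\frac{b(w)}\pi\int k(w-x)b(x)\rho(x)\,dx,\tag{7}$$
$$\|K\|_2^2=\frac1{\pi^2}\iint\bigl(1-b(x)b(x')\bigr)k(x-x')\rho(x)\rho(x')\,dx\,dx' .\tag{8}$$

**Lemma 5.1.** Let $n\ge2$, $\ell>0$, $\int\rho\le\ell$, and
$$b(w)=\prod_{j=1}^n\frac{\cosh(w-u_j)-\cos y_j}{\cosh(w-u_j)+\cos y_j},\qquad u_j+iy_j\in\Pi .$$
Then $\|K\|_2^2\le n\Psi(\ell/n)+2\log(2n)+8$.

Here $b$ is the Blaschke product with zeros $u_j\pm iy_j$. The middle step of the proof is the Gaussian quadrature argument known from the rational approximation of Markov functions (cf. [2]).

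*Proof.* On $\mathbb R$ we have $b(x)\ge\prod_j\tanh^2\frac{x-u_j}2$. The map $\tau(x)=\int_{-\infty}^x\rho$ does not increase distances, and it carries $\rho\,dx$ to Lebesgue measure on a subinterval of $[0,\ell]$. Therefore (8) can only increase if we pass to
$$\rho=\mathbf 1_{[0,\ell]},\qquad b(w)=\prod_{j=1}^n\tanh^2\frac{w-x_j}2,\qquad x_j=\tau(u_j).$$
Keep this $\rho$, and denote (8) by $J(x_1,\dots,x_n)$.

Moving a node to the nearest point of $[0,\ell]$ does not decrease $J$. So $J$ attains its maximum over $\mathbb R^n$ at a point of $[0,\ell]^n$. Fix such a point.

The nodes are distinct. Indeed, suppose $x_1=x_2$, and replace them by $x_1\pm\epsilon$. With $X=\tanh\frac{x-x_1}2$ and $Y=\tanh\frac\epsilon2$, the factor $X^4$ of $b$ becomes
$$\Bigl(\frac{X^2-Y^2}{1-X^2Y^2}\Bigr)^2=X^4-2Y^2X^2(1-X^4)+O(Y^4).$$
So $J$ increases for small $\epsilon$, a contradiction.

Thus $K=\sum_j\bigl(a_jk(\cdot-x_j)+a_j'k'(\cdot-x_j)\bigr)$ with real coefficients. By (7), the function $g=\phi-K$ has a zero of order exactly two at each $x_j$. The number $\|g\|_2^2=\|\phi\|_2^2-J$ is minimal over all choices of nodes and coefficients. Differentiating in $x_j$ with the coefficients fixed, we get $a_j'g''(x_j)=0$. Hence $a_j'=0$.

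The function $v_j(w)=k(w-x_j)\prod_{i\ne j}\tanh^2\frac{w-x_i}2$ is orthogonal to $bH^2$. Therefore
$$a_jv_j(x_j)=\langle v_j,K\rangle=\langle v_j,\phi\rangle=\frac1\pi\int_0^\ell v_j\,dx>0,$$
so $a_j>0$. Put $S=\sum a_j$. Since $\phi\le1$ on $\mathbb R$,
$$J=\sum_{i,j}a_ia_jk(x_i-x_j)=\sum_ja_j\phi(x_j)\le S .$$

Take $M=\ell+4\log(2n)$ and put $V=n\Psi(M/n)$, so that $V\le2n$. As $k(x)\le e^{-|x|/2}$, we have $k_M(x)-k(x)\le2/(3n^2)$ for $|x|\le\ell$. Lemma 3.4 gives
$$S\ge J\ge S^2\Bigl(\frac1V-\frac2{3n^2}\Bigr).$$
Hence $J\le S\le V(1+4/n)\le V+8$. By Proposition 2.2, $V\le n\Psi(\ell/n)+2\log(2n)$. □

**Proposition 5.1.** Let $F$ be a rational function of $z$ that vanishes at $z=\pm1$, regarded as a function of $w$. Suppose that $F$ has at most $n$ poles in $\Pi$, where $n\ge2$, and that $|F|\le1$ on $\partial\Pi$. Let $A>1$, and suppose that the set $E=\{w\in\partial\Pi:|F|>1/A\}$ has length at most $2\ell$, where $\ell>0$. Then
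$$\Bigl|\frac1{2\pi}\int_{\partial\Pi}F\,dw\Bigr|\le n\Psi(\ell/n)+2\log(2n)+8+\frac{Cn}{\sqrt{\log A}} .$$

*Proof.* Let $\omega(w)$ be the harmonic measure of $\partial\Pi\setminus E$ at $w=u+iy$. The Poisson kernel of $\Pi$ at the boundary point $v\pm i\pi/2$ is
$$\frac{\cos y}{2\pi(\cosh(u-v)\mp\sin y)} .$$
Put $\rho(x)=1-\omega(x)$ for real $x$. The form of the kernel shows that
$$\int\rho\le\ell,\qquad\omega(x)\le e^{|x-u|}\omega(u),\qquad\omega(u+iy)\ge\tfrac12\,\omega(u)\cos y .$$
Define $\phi$ by this $\rho$, and split $F=F\phi^2+F(1-\phi^2)$.

*The first term.* Let $w_j=u_j+iy_j$ be the poles of $F$ in $\Pi$. If there are fewer than $n$, add arbitrary points. Take $b$ and $K$ as in Lemma 5.1. Since $\phi-K\in bH^2$, the function $F(\phi-K)$ belongs to $H^2$. Hence the integral of $F(\phi^2-K^2)$ over $\partial\Pi$ vanishes, and
$$\Bigl|\frac1{2\pi}\int_{\partial\Pi}F\phi^2\,dw\Bigr|\le\|K\|_2^2 .$$
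Lemma 5.1 estimates the right-hand side.

*The second term.* The function $\phi$ is bounded in $\overline\Pi$, and
$$|1-\phi(u+iy)|\le C\int e^{-|x-u|/2}\min\{1,e^{|x-u|}\omega(u)\}\,dx\le C\sqrt{\omega(u)} .$$
Let $\mathcal G$ be Green's function of $\Pi$. By the two-constants theorem,
$$\log|F(w)|\le\sum_j\mathcal G(w,w_j)-\omega(w)\log A .$$
Consequently, at every point where $|F|>1$,
$$|1-\phi^2|^2\le C\omega(u)\le\frac C{\log A}\sum_j\frac{\mathcal G(w,w_j)}{\cos y}.$$
Integrating Green's function along a horizontal line gives the one-dimensional Green's function:
$$\int_{\mathbb R}\mathcal G(u+iy,w_j)\,du=2\Bigl(\frac\pi2-\max\{y,y_j\}\Bigr)\Bigl(\frac\pi2+\min\{y,y_j\}\Bigr)\le C\cos y .$$
Hence $\iint_{|F|>1}|1-\phi^2|^2\,du\,dy\le Cn/\log A$.

The statement of Lemma 3.3 is conformally invariant. We apply it with $d\Phi/dw=1-\phi^2$ and obtain
$$\Bigl|\frac1{2\pi}\int_{\partial\Pi}F(1-\phi^2)\,dw\Bigr|\le\frac{Cn}{\sqrt{\log A}} .\qquad\square$$

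### 5.2. Upper bounds

**Theorem 5.1.** For $1\le\varkappa\le\nu$,
$$\Lambda(\nu,\varkappa)\le2\varkappa\qquad\text{and}\qquad\Lambda(\nu,\varkappa)\le\varkappa\,\Psi\Bigl(\frac{\log\nu}\varkappa\Bigr)+C\varkappa^{2/3}.$$

*Proof.* Let $m_1=1$, $\|h\|_C\le1$ and $f=h/p$. The number $P_-f(1)$ is the sum of the residues of $f/(1-z)$ in $\mathbb D$. So the first bound, which is known, follows from Lemma 3.3 with $\Phi=-\log(1-z)$. For the second we may then assume $\varkappa\ge2$.

Take $r$ from Lemma 3.2 and put $z_0=1+r$. For $t\in\overline{\mathbb D}$ we have $|z_0-t|\ge\max\{r,|1-t|\}$. By (3) and (5),
$$|P_-f(1)-P_-f(z_0)|\le\frac1{2\pi}\int_{\Gamma_r}\frac{r\,|f(t)|\,|dt|}{|1-t|^2}\le2 .$$
Since $dw=2\,dz/(1-z^2)$, we have
$$P_-f(z_0)=\frac1{2\pi i}\int_{\partial\Pi}F\,dw,\qquad F=\frac{1-z^2}{2(z_0-z)}\,f .$$
On $\mathbb T$,
$$|F(t)|\le\min\Bigl\{\frac1{|p(t)|},\ \frac{|1-t|}r,\ \frac{|1+t|}2\Bigr\}\le1 .$$
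So $|F(t)|>1/A$ implies $|p(t)|<A$, $|1-t|>r/A$ and $|1+t|>2/A$.

On $\mathbb T$ we also have $|dw|=d\lambda+\bigl|d\log|1+t|\bigr|$. By Lemma 3.2 with $\eta=1/A$, the set $E$ of Proposition 5.1 has length at most $2\log(88\nu A^2)+2\log A$. We may thus take $\ell=\log(88\nu A^3)$. Choose $\log A=\varkappa^{2/3}$ and apply Propositions 5.1 and 2.2. □

### 5.3. A matching lower bound

We use Nehari's theorem [12]. It states that if the Hankel matrix $(g_{-i-l-1})_{i,l\ge0}$ of a function $g=\sum_{j<0}g_jz^j$ has norm at most $1$ on $\ell^2$, then $g=P_-f$ for some $f$ with $\|f\|_{L^\infty}\le1$.

**Theorem 5.2.** As $\nu\to\infty$, uniformly in $1\le\varkappa\le\nu/2$,
$$\Lambda(\nu,\varkappa)\ge(1-o(1))\,\varkappa\,\Psi\Bigl(\frac{\log\nu}\varkappa\Bigr).$$

*Proof.* Let $L=\log\nu$ be large. Put
$$n=\min\{\varkappa,\lfloor L^2\rfloor\},\qquad T=\frac{L-5\log L}n,\qquad\xi_j=\tanh\frac{\log L+jT}2\quad(1\le j\le n).$$
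Then $L^4/\nu\le1-\xi_j\le2/L$. By Proposition 2.2, $n\Psi(T)=(1+o(1))\varkappa\Psi(L/\varkappa)$. Indeed, if $n<\varkappa$, both sides are asymptotic to $L/\pi$.

Consider
$$g(z)=\frac{\Psi(T)}2\sum_{j=1}^n\frac{1-\xi_j^2}{z-\xi_j},\qquad\text{for which}\quad g(1)\ge\Bigl(1-\frac1L\Bigr)n\Psi(T).$$
Its Hankel matrix is $\frac12\Psi(T)\sum_jv_jv_j^{\top}$, where $v_j=\sqrt{1-\xi_j^2}\,(\xi_j^i)_{i\ge0}$. The Gram matrix of the $v_j$ has entries $2k((i-j)T)$, so its row sums are at most $2/\Psi(T)$. Hence the Hankel matrix has norm at most $1$. By Nehari's theorem,
$$g=P_-(H/B),\qquad B=\prod_{j=1}^n\frac{z-\xi_j}{1-\xi_jz},$$
where $H=\sum H_jz^j$ is analytic and $|H|\le1$ in $\mathbb D$.

We now replace $B$ and $H$ by polynomials. Put $\epsilon=L^2/(4\nu)$ and $d=\lfloor\nu/2\rfloor$, so that $\epsilon d\ge L^2/12$. For $1-\epsilon\le|z|\le1$, each factor of $B$ has modulus at least
$$1-\frac{2\epsilon}{1-\xi_j}\ge1-\frac1{2n}.$$
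So $|B|\ge1/2$ in this annulus. By reflection, $|B|\le2$ for $|z|\le1/(1-\epsilon)$.

Let $p^\circ$ be the Taylor polynomial of $B$ of degree $d$. Cauchy's estimates give
$$\|B-p^\circ\|_C\le2\epsilon^{-1}e^{-\epsilon d}=O(L^{-2}).$$
By Rouché's theorem, $p^\circ$ has exactly $n$ zeros in $\overline{\mathbb D}$, and they all lie in $|z|<1-\epsilon$. Also $\min_{\mathbb T}|p^\circ|=1-o(1)$.

Let $h^\circ=\sum_{j\le d}(1-\frac j{d+1})H_jz^j$ be the Fejér mean of $H$. Then $\|h^\circ\|_C\le1$. On $|z|=1-\epsilon$ we have $|H'|\le1/\epsilon$, and therefore
$$|H-h^\circ|\le\frac{|H'|}{d+1}+\sum_{j>d}j(1-\epsilon)^j=O(L^{-2}).$$
So $h^\circ/p^\circ-H/B=O(L^{-2})$ on this circle. The Cauchy integral over it gives
$$P_-(h^\circ/p^\circ)(1)-g(1)=O\bigl(L^{-2}\log(1/\epsilon)\bigr)=O(1/L).$$

Finally, $p=z^{\varkappa-n}p^\circ$ and $h=z^{\varkappa-n}h^\circ$ belong to $\mathcal P_\nu$, and $p$ has index $\varkappa$. Since $n\Psi(T)$ is bounded away from zero, the theorem follows. □

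### 5.4. The asymptotic formula

**Theorem 5.3.** As $\nu\to\infty$, uniformly in $1\le\varkappa\le\nu/2$,
$$\Lambda(\nu,\varkappa)=(1+o(1))\,\frac{2\varkappa}{\vartheta^2\bigl(\nu^{-1/(2\varkappa)}\bigr)} .$$

*Proof.* With $L=\log\nu$, the fraction equals $\varkappa\Psi(L/\varkappa)$. Theorem 5.2 gives the lower bound. For the upper bound we consider three ranges.

If $\varkappa\le L^{1/2}$, then $\Psi(L/\varkappa)\to2$, and we use $\Lambda\le2\varkappa$.

If $\varkappa\ge L^{5/4}$, then $\varkappa\Psi(L/\varkappa)\sim L/\pi$, and we use Theorem 4.1.

In the remaining range, $\varkappa^{2/3}=o(\min\{\varkappa,L\})$, while $\varkappa\Psi(L/\varkappa)\ge\Psi(1)\min\{\varkappa,L\}$ by Proposition 2.2. Here the second bound of Theorem 5.1 applies. □

Proposition 2.1 covers the indices $\varkappa>\nu/2$. In particular, $\Lambda(\nu,\varkappa)\sim\frac1\pi\log\nu$ if and only if $\min\{\varkappa,\nu-\varkappa\}/\log\nu\to\infty$.

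## 6. Numerical examples

The first two examples concern the sensitivity to the input data, and not the rounding errors of a particular algorithm.

**Example 6.1.** In Example 6.1 of [1], $p=\prod_{j=2}^{12}(z+j)(z+1/j)$ and $\|p-\tilde p\|<10^{-15}$. Here $\nu=22$, $\varkappa=11$, $m_1=11!/12$, $\|p_1\|=13/2$ and $\|p_2\|=13!/2$. Corollary 4.1 gives $\varepsilon^*<1.81\cdot10^{-21}$ and $\|\tilde p_j-p_j\|<2\cdot10^{-11}$ for both factors. The accuracy guaranteed in [1] is about $7\cdot10^{-6}$.

**Example 6.2.** For the polynomial of Example 6.3 of [1], the data printed there give $\nu=11$, $\varkappa=3$, $m_1>2.29$, $\|p_j\|<63$ and $\|p-\tilde p\|<10^{-18}$. Corollary 4.1 gives $\|\tilde p_j-p_j\|<5\cdot10^{-16}$. The accuracy guaranteed in [1] is about $6.5\cdot10^{-5}$.

**Example 6.3.** Let $\varkappa\sim\frac1{2\pi}\log\nu$. Then the bounds $2\varkappa$ and $\frac1\pi\log\nu+4$ are asymptotically equal, and neither is attained. By Theorem 5.3, the ratio of $\Lambda(\nu,\varkappa)$ to either of them tends to $\vartheta^{-2}(e^{-\pi})=0.8472\ldots$

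## 7. Conclusion

The pointwise relative error of the Wiener–Hopf factors of a polynomial is controlled by the degree, the index and the ratio $\|\tilde p-p\|_C/m_1<1$. Boyd's constant, the norm of $p$ and the width of a zero-free annulus are not needed. In these terms, the worst condition number has been found up to an additive constant for a given degree. For a given index $1\le\varkappa\le\nu/2$ it has been found up to a factor tending to $1$ as $\nu\to\infty$. We do not know the best additive constant in Theorem 4.1.

## References

1. V.M. Adukov, On Wiener–Hopf factorization of scalar polynomials, arXiv:1806.01646 (2018).
2. L. Baratchart, H. Stahl, F. Wielonsky, Asymptotic uniqueness of best rational approximants of given degree to Markov functions in $L^2$ of the circle, Constr. Approx. 17 (2001) 103–138.
3. D.A. Bini, A. Böttcher, Polynomial factorization through Toeplitz matrix computations, Linear Algebra Appl. 366 (2003) 25–37.
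4. H. Boche, V. Pohl, Spectral factorization for polynomial spectral densities – impact of dimension, IEEE Trans. Inform. Theory 53 (2007) 4236–4241.
5. D.W. Boyd, Two sharp inequalities for the norm of a factor of a polynomial, Mathematika 39 (1992) 341–349.
6. H. Cohn, A. Kumar, Universally optimal distribution of points on spheres, J. Amer. Math. Soc. 20 (2007) 99–148.
7. K. Glover, All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds, Internat. J. Control 39 (1984) 1115–1193.
8. A.A. Gonchar, L.D. Grigoryan, On estimates of the norm of the holomorphic component of a meromorphic function, Math. USSR-Sb. 28 (1976) 571–575.
9. L.D. Grigoryan, Estimates of the norm of the holomorphic components of functions meromorphic in domains with a smooth boundary, Math. USSR-Sb. 29 (1976) 139–146.
10. S. Kalmykov, B. Nagy, On estimate of the norm of the holomorphic component of a meromorphic function in finitely connected domains, Zap. Nauchn. Sem. POMI 440 (2015).
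11. E. Landau, Abschätzung der Koeffizientensumme einer Potenzreihe, Arch. Math. Phys. 21 (1913) 42–50, 250–255.
12. Z. Nehari, On bounded bilinear forms, Ann. of Math. 65 (1957) 153–162.
13. Ch. Pommerenke, Über die analytische Kapazität, Arch. Math. 11 (1960) 270–277.
14. M. Tsuji, Potential Theory in Modern Function Theory, Maruzen, Tokyo, 1959.
15. E.T. Whittaker, G.N. Watson, A Course of Modern Analysis, 4th ed., Cambridge University Press, 1927.
16. V.A. Yudin, The minimum of potential energy of a system of point charges, Discrete Math. Appl. 3 (1993) 75–81.
17. A. Zygmund, Trigonometric Series, vol. I, Cambridge University Press, 1959.
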